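\documentclass[12pt,oneside,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bh}{\hat{\bm{\beta}}}
\newcommand{\Sh}{\hat{\bm{\Sigma}}}
\newcommand{\eh}{\hat{\bm{\eta}}}

\begin{document}
\title{Sharp Lower Bounds on the Optimism of Random-Design Low-Rank and Spectral Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
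\maketitle

\begin{abstract}
Least squares has nonnegative expected optimism under random designs, which supports the use of optimism as a complexity measure \citep{luo2025}. We determine how much of this positivity survives for low-rank regression, early-stopped gradient flow and other spectral filters. For each filter we find the best possible lower bound on the expected testing error $R$ in terms of the spectrum of the training data. Let $T$ be the expected training error and scale the response so that $\E y^{2}=1$. For regression on the sample principal components above a fixed threshold, the exact frontier is $R=\frac14(\sqrt{1+3T}-\sqrt{1-T})^{2}$. Thus the optimism can approach $-1/3$ and cannot go lower. As $T\to0$, the frontier is $R\asymp T^{2q/(q+1)}$ for a filter whose residual decays with power $q>1$, and $R\sim e^{2}T^{2}\log^{2}(1/T)$ for gradient flow. A standard continuous filter keeps $T$ within a constant factor of $R$ if and only if its residual is never much smaller than that of ridge regression. All of these frontiers are approached by noiseless linear models whose design is an equal mixture of two centered Gaussians.
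\end{abstract}
Keywords: optimism, principal component regression, spectral filters, early stopping, model complexity measure.

\tableofcontents

\section{Introduction and Backgrounds}

\subsection{The Sign of the Optimism}

A fitted model is expected to do better on its training data than on new data. The difference between the two errors is the optimism \citep{efron2004}. Under random designs it has been proposed as a replacement for the classical degrees of freedom \citep{luan2021,patil2024b,luo2025}. This interpretation presumes that the optimism is not negative.

\citet[Proposition 2]{luo2025} prove that the expected optimism is nonnegative when the model minimizes the training loss over a fixed class. They also consider procedures outside the reach of that proof. They bound the optimism of a low-rank approximation from above (their Theorem 9), suggest that regularization may make it negative (their Remark 11), and follow it numerically along the path of a gradient method. Principal components estimated from the data do not form a fixed class, and an early-stopped fit is not a minimizer. We therefore ask for the best lower bound on the optimism of these procedures.

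Several lines of work bear on this question. \citet{rosset2020} show that the random-X error of ridge regression can fall below its same-X error, which is a different comparison from the one with the training error. \citet{ghosh2023} bound the testing error from below when the training error is smaller than the noise level. \citet{patil2024a} show that generalized cross-validation, a rescaled training error, is inconsistent for gradient descent. The testing errors of different filters are compared in \citet{ali2019}, \citet{wu2026} and \citet{kim2026}.

Closest to us, \citet{ranade2026} exhibit a regime in which every predictor in the span of the data with vanishing testing error has diverging training error. Their best predictor uses a negative ridge penalty, so it overshoots the training responses. Low-rank regression and gradient flow only shrink, and we know of no sharp lower bound on their optimism. We show that for them the training error can still be about the square root of the testing error, and no larger.

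\subsection{Training and Testing Errors}

Let $(\bm{x}_{i},y_{i})$, $i=1,\dots,n$, be i.i.d.\ copies of $(\bm{x},y)$, stacked into $\bm{X}$ and $\bm{y}$. The input lies in $\Real^{d}$. It may also lie in a separable Hilbert space, which covers kernel regression with $\bm{x}$ as the feature vector. Write
\[
L(\bm{b})=\E(y-\bm{x}^{T}\bm{b})^{2},\qquad \hat{L}(\bm{b})=\frac1n\|\bm{y}-\bm{X}\bm{b}\|^{2}.
\]
For an estimator $\bh$ we use three expected errors.
\begin{itemize}
\item The \emph{training error} is $T=\E\hat{T}$, where $\hat{T}=\hat{L}(\bh)$.
\item The random-X \emph{testing error} is $R=\E L(\bh)$.
\item The \emph{null error} is $N=\E y^{2}=\E\hat{N}$, where $\hat{N}=\hat{L}(\bm{0})$.
\end{itemize}
The expected optimism is $\Opt=R-T$, denoted by $\E_{\bm{X}}\Opt R_{\bm{X}}$ in \citet{luo2025}. Our lower bounds assume only $0<N<\infty$. The signal and the noise are arbitrary.

\subsection{Spectral Regression Models}

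Put $\Sh=\bm{X}^{T}\bm{X}/n$, $\eh=\bm{X}^{T}\bm{y}/n$ and $\bm{K}=\bm{X}\bm{X}^{T}/n$. A \emph{filter} is a Borel function $g$ on $[0,\infty)$ such that $g(s)$ and $sg(s)$ are bounded. Its estimator and its \emph{residual function} are
\begin{equation}
\bh=g(\Sh)\eh=\frac1n\bm{X}^{T}g(\bm{K})\bm{y},\qquad r(s)=1-sg(s).\label{eq:filter}
\end{equation}
Table \ref{tab:filters} lists the main examples. Truncation is least squares on the sample principal components with eigenvalue at least $\theta$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Model & $r(s)$ & Smallest $R$ for a given $T$\\
\midrule
Ridge & $(1+s/\theta)^{-1}$ & $T$\\
$q$-fold iterated ridge & $(1+s/(q\theta))^{-q}$ & $\asymp T^{2q/(q+1)}$ as $T\to0$\\
Gradient flow to time $1/\theta$ & $e^{-s/\theta}$ & $\sim e^{2}T^{2}\log^{2}(1/T)$ as $T\to0$\\
Truncation (low-rank) & $\bm{1}\{s<\theta\}$ & $\frac14(\sqrt{1+3T}-\sqrt{1-T})^{2}$\\
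\bottomrule
\end{tabular}
\caption{\label{tab:filters}Filters at regularization level $\theta>0$. The last column is the infimum over sample sizes, dimensions and distributions with $N=1$.}
\end{table}

The \emph{training spectrum} is the random measure $\hat{\mu}$ on $[0,\infty)$ defined by $\int f\,d\hat{\mu}=\bm{y}^{T}f(\bm{K})\bm{y}/n$. It records how much of the response lies at each eigenvalue of $\bm{K}$. We write $\mu_{n}=\E\hat{\mu}$. From \eqref{eq:filter},
\begin{equation}
\hat{N}=\int d\hat{\mu},\qquad \hat{T}=\int r^{2}\,d\hat{\mu},\qquad \|\bh\|^{2}=\int sg^{2}\,d\hat{\mu}.\label{eq:spectral}
\end{equation}

Section \ref{sec:general} gives a lower bound on the optimism of an arbitrary estimator. Section \ref{sec:main} shows that it is exact for every filter and derives the entries of Table \ref{tab:filters}. Section \ref{sec:discussion} discusses what remains open. The proofs are in the appendices.

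\section{\label{sec:general}Optimism and the Distance to Ridge Regression}

An estimator can have negative optimism only to the extent that it violates the normal equations of ridge regression.

\begin{prop}
\label{prop:general}(Approximate positivity) Let $\bh$ be any estimator with $\E\|\bh\|<\infty$ and $T<\infty$. For a fixed $\lambda>0$ put $\bm{G}_{\lambda}=(\Sh+\lambda\bm{I})\bh-\eh$. Then
\begin{equation}
\Opt\geq-\E\left[\bm{G}_{\lambda}^{T}(\Sh+2\lambda\bm{I})^{-1}\bm{G}_{\lambda}\right].\label{eq:general}
\end{equation}
\end{prop}

\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

The usual proof of positivity exchanges the training sample with an independent copy \citep{rosset2020,luo2025}. Applied to the ridge objective, it gives \eqref{eq:general} with $\Sh+\lambda\bm{I}$ in place of $\Sh+2\lambda\bm{I}$. Either version shows that ridge and kernel ridge regression with a fixed penalty have $\Opt\geq0$. So the negative expected optimism anticipated in Remark 11 of \citet{luo2025} does not occur for ridge itself. For other filters, the factor $2$ is what makes the bound exact.

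\section{\label{sec:main}Optimism for Spectral Regression Models}

\subsection{Theoretical Results}

For a filter $g$, a number $\lambda>0$ and a finite measure $\mu$ on $[0,\infty)$, define
\begin{align}
\varphi_{\lambda}(s)&=r(s)^{2}-\frac{s\,(r(s)-\lambda g(s))^{2}}{s+2\lambda}=\frac{\lambda\,(2r(s)-\lambda sg(s)^{2})}{s+2\lambda},\label{eq:phi}\\
V_{g}(\mu)&=\sup_{\lambda>0}\int\varphi_{\lambda}\,d\mu.\nonumber
\end{align}
The two forms in \eqref{eq:phi} agree because $r+sg=1$. Our main theorem identifies $V_{g}(\mu)$ as the smallest testing error compatible with the training spectrum $\mu$.

\begin{thm}
\label{thm:main}Let $g$ be a filter.

(a) For every distribution and every $n$, we have $R\geq V_{g}(\mu_{n})$.

(b) Let $\mu$ consist of $M$ atoms, located at positive continuity points of $g$. Let $\epsilon>0$ and $d_{n}/n\to\infty$. For all large $n$ there is a linear model $y=\bm{x}^{T}\bm{\beta}$ in dimension $d_{n}$, with $\bm{x}$ an equal mixture of $M$ centered (possibly singular) Gaussians, such that $N=\int d\mu$ and
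\[
\mu_{n}\to\mu\ \text{weakly},\qquad \lim_{n\to\infty}T=\int r^{2}\,d\mu,\qquad \lim_{n\to\infty}R\leq V_{g}(\mu)+\epsilon.
\]
\end{thm}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

For $\mu$ as in (b), each $\varphi_{\lambda}$ is bounded and continuous $\mu$-almost everywhere. By (a), every sequence of models with $\mu_{n}\to\mu$ has $\liminf R\geq V_{g}(\mu)$. So the two parts match.

\begin{rem}
The construction starts from a known effect: many coordinates of small variance add a multiple of the identity to $\bm{K}$ and act as an implicit ridge penalty \citep{bartlett2020,kobak2020,tsigler2023}. We give such coordinates to only one mixture component, so that the implicit penalty differs between observations. The design has light tails, since $\E\exp(\bm{w}^{T}\bm{x})\leq\exp(M\bm{w}^{T}\bm{\Sigma}\bm{w}/2)$ with $\bm{\Sigma}=\E\bm{x}\bm{x}^{T}$. All extremal examples below have $M\leq2$. Assuming a correct model and a sub-Gaussian design with this constant therefore does not improve their bounds.

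If $r(s)<0$ at a continuity point, then $V_{g}(\delta_{s})=0$. The testing error can then be arbitrarily small while $T$ tends to $r(s)^{2}$. This kind of overshoot also underlies the example of \citet{ranade2026}.
\end{rem}

From now on we consider filters that only shrink. The following conditions are the standard ones of regularization theory \citep{engl1996,bauer2007}, with unit constants.

\textbf{Assumptions A1.} There is $\theta>0$ such that for all $s\geq0$,
\[
0\leq g(s)\leq1/\theta,\qquad r(s)\geq0,\qquad s\,r(s)\leq\theta.
\]

All filters in Table \ref{tab:filters} satisfy A1, and A1 implies $T\leq N$. Replacing $\bm{x}$ by $\bm{x}/\sqrt{\theta}$ reduces any statement to $\theta=1$. The next result shows that low-rank regression is the extreme case.

\begin{thm}
\label{thm:lowrank}(Low-rank regression) Let $\Phi_{0}(t)=\frac14(\sqrt{1+3t}-\sqrt{1-t})^{2}$.

(a) Under Assumptions A1, $R/N\geq\Phi_{0}(T/N)$. In particular,
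\begin{equation}
\Opt\geq-\frac{N}{3},\qquad T\leq\frac{2}{\sqrt3}\sqrt{RN}.\label{eq:third}
\end{equation}

(b) For all $t\in(0,1)$ and $\epsilon>0$, there are models as in Theorem \ref{thm:main}(b), with $M=2$ and $N=1$, in which truncation has $\lim T=t$ and $\lim R\leq\Phi_{0}(t)+\epsilon$. Regression on the first sample principal component has the same limits in these models.
\end{thm}

\begin{proof}
See Appendix \ref{app:lowrank}.
\end{proof}

Since $\Phi_{0}(2/3)=1/3$, both constants in \eqref{eq:third} are best possible. A rank-one fit can explain a third of the training responses and nearly two thirds of new ones. Since $\Phi_{0}(t)\sim t^{2}$ as $t\to0$, the ratio $T/R$ is unbounded.

\subsection{More Theoretical Results}

One might blame Theorem \ref{thm:lowrank}(b) on the jump in the truncation filter. The next result shows that smoothing the jump does not keep $T/R$ bounded. For $\theta=1$ put
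\[
\gamma=\inf_{s\geq0}\,(1+s)\,r(s)\in[0,1].
\]
The ridge residual is $1/(1+s)$, so $1/\gamma$ is the largest factor by which the filter improves on it.

\begin{thm}
\label{thm:ratio}Let $g$ be continuous and satisfy Assumptions A1 with $\theta=1$. Then
\[
\frac{\gamma}{4}\leq\inf\frac{R}{T}\leq32\gamma,
\]
where the infimum is over all sample sizes, dimensions and distributions with $T>0$.
\end{thm}

\begin{proof}
See Appendix \ref{app:ratio}.
\end{proof}

Ridge regression saturates, meaning that it cannot exploit very smooth signals, because its residual decays only like $1/s$ \citep{engl1996,bauer2007}. Filters of qualification $q>1$, which have $r(s)=O(s^{-q})$, are used to avoid this. All of them have $\gamma=0$. So for these filters positivity fails by more than any constant factor.

The rate of decay of $r$ determines the size of the failure. Define the frontier
\[
\Phi_{g}(t)=\inf\{R/N:\ T/N>t\},
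\]
again over all sample sizes, dimensions and distributions.

\begin{thm}
\label{thm:rates}Let $g$ be continuous and satisfy Assumptions A1 with $\theta=1$. Suppose that $r>0$ everywhere, and put $\omega=\sup_{s}sr(s)$. The following hold as $t\to0$.

(a) If $s^{q}r(s)\to\kappa\in(0,\infty)$ as $s\to\infty$ for some $q>1$, then
\[
\Phi_{g}(t)\sim(q+1)^{2}\kappa^{2}\left(\frac{t}{q\kappa\omega}\right)^{2q/(q+1)}.
\]

(b) For gradient flow, $\Phi_{g}(t)\sim e^{2}t^{2}\log^{2}(1/t)$.
\end{thm}

\begin{proof}
See Appendix \ref{app:rates}.
\end{proof}

For $q$-fold iterated ridge, $\kappa=q^{q}$ and $\omega=(1-1/q)^{q-1}$. Refitting the ridge residuals once already changes the exponent from $1$ to $4/3$.

So far the filter has been fixed in advance. In practice $\theta$ depends on the data. It is the $k$-th sample eigenvalue when the rank $k$ is prescribed, and it may also come from cross-validation or a stopping rule. The square-root bound then holds in probability.

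\begin{thm}
\label{thm:tuning}Let $\bh$ be an estimator that, on each sample, has the form \eqref{eq:filter} for a filter satisfying Assumptions A1. The filter and $\theta$ may depend on the sample in any way. Then for every $\delta\in(0,1)$,
\[
\Prob\left(\hat{T}\leq\frac{5}{\delta}\sqrt{R\,\hat{N}}\right)\geq1-\delta,
\]
provided $R<\infty$.
\end{thm}

\begin{proof}
See Appendix \ref{app:tuning}.
\end{proof}

In the rank-one examples of Theorem \ref{thm:lowrank}(b), $\hat{T}\to t$ and $\hat{N}\to1$ in probability. Hence the square root cannot be improved here either.

\subsection{A Worked Example}

\begin{example}
\label{ex}Let $\bm{x}=(x_{0},x_{1},\dots,x_{p})$ with $p/n\to\infty$, let $y=x_{0}$, and let $z\sim\mathcal{N}(0,1)$. Each observation belongs to one of two equally likely classes.
\begin{itemize}
\item In class 1, $x_{0}=z/3$, and $x_{1},\dots,x_{p}$ are independent $\mathcal{N}(0,4n/(9p))$ variables.
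\item In class 2, $x_{0}=z$, and the other coordinates are zero.
\end{itemize}
For large $n$ the response is exactly the first population principal component, and $N=5/9$. Up to a rotation, this is the model of Lemma \ref{lem:model} with $\bm{v}=(1/3,1)^{T}/\sqrt2$, $\bm{A}=\bm{v}\bm{v}^{T}$, $\bm{f}_{1}=(1,0)^{T}$ and $c=4/9$. The matrix $\bm{S}$ there has eigenvalues $2/3$ and $1/3$.

Regress on the first sample principal component, or truncate at $\theta=1/2$. In the limit the coefficient of $x_{0}$ is $2/3$, and the predictions are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & Response & Fit at a training point & Fit at a new point\\
\midrule
Class 1 & $z/3$ & $2z/3$ & $2z/9$\\
Class 2 & $z$ & $2z/3$ & $2z/3$\\
\bottomrule
\end{tabular}
\end{center}
The nuisance coordinates of a class 1 training point enter the principal component and push its own fit past the response. A new point is nearly orthogonal to them. Therefore $T\to9/81$ and $R\to5/81$.

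Now add independent centered noise of variance $\sigma^{2}$ to $y$ and truncate at $\theta=1/2$. This cannot lower $T$. For large $n$ it raises $R$ by
\[
\sigma^{2}+\frac{\sigma^{2}}{n}\E\operatorname{tr}\bigl(\bm{\Sigma}\,\Sh\,g(\Sh)^{2}\bigr)\leq\sigma^{2}\left(1+\frac{\|\bm{\Sigma}\|}{\theta}\right)=\frac{19}{9}\sigma^{2},
\]
because $\Sh$ has rank at most $n$ and $sg^{2}\leq1/\theta$. At $\sigma^{2}=0.01$, a noise level used by \citet{luo2025}, their scaled optimism $n\Opt/(2\sigma^{2})$ is below $-n$ for all large $n$.
\end{example}

\section{\label{sec:discussion}Contribution and Discussion}

\subsection{Contributions}

We found the best distribution-free substitute for positivity of the optimism for each spectral filter (Theorem \ref{thm:main}). For low-rank regression it is an explicit curve, with lowest optimism $-N/3$ (Theorem \ref{thm:lowrank}). For smooth filters it is governed by the decay of the residual function (Theorems \ref{thm:ratio} and \ref{thm:rates}).

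These results limit the use of optimism as a complexity measure. Even in a correctly specified model with a light-tailed design, a rank-one fit can receive a large negative score. The training error still carries information, however. Under Assumptions A1, a model with $T=tN$ always has $R\geq\frac34t^{2}N$.

\subsection{Future works}

Our extremal distributions change with $n$ and have $d/n\to\infty$. The lower bounds hold for all $n$ and $d$, but we do not know the exact frontier when $d/n$ is bounded, or when a positive noise variance is prescribed.

For a prescribed rank, Theorem \ref{thm:lowrank}(b) shows that the curve $\Phi_{0}$ can be approached, and Theorem \ref{thm:tuning} gives the matching order in probability. We have not proved the bound $\Opt\geq-N/3$ in that case, because Proposition \ref{prop:general} needs a nonrandom $\lambda$.

\appendix

\section{\label{app:general}Proof of Proposition \ref{prop:general}}

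We may assume $R<\infty$. Let $\bm{b}=\E\bh$. Convexity gives $R\geq L(\bm{b})$. Since $\bm{b}$ is not random, $L(\bm{b})=\E\hat{L}(\bm{b})$ and $\E[\bm{b}^{T}(\bm{b}-\bh)]=0$. Hence
\[
R\geq\E\left[\hat{L}(\bm{b})+2\lambda\bm{b}^{T}(\bm{b}-\bh)\right].
\]
With $\bm{h}=\bm{b}-\bh$, the expression in brackets equals
\[
\hat{L}(\bh)+2\bm{h}^{T}\bm{G}_{\lambda}+\bm{h}^{T}(\Sh+2\lambda\bm{I})\bm{h}\ \geq\ \hat{T}-\bm{G}_{\lambda}^{T}(\Sh+2\lambda\bm{I})^{-1}\bm{G}_{\lambda}.
\]
Taking expectations proves \eqref{eq:general}.\qed

\section{\label{app:main}Proof of Theorem \ref{thm:main}}

For a filter, $\bm{G}_{\lambda}=(\lambda g-r)(\Sh)\eh$. Also $\eh^{T}f(\Sh)\eh=\int sf(s)\,d\hat{\mu}$ for any $f$. Proposition \ref{prop:general} applies because $r$ and $sg^{2}$ are bounded. With \eqref{eq:spectral} it gives $R\geq\int\varphi_{\lambda}\,d\mu_{n}$ for every $\lambda>0$, which is part (a).

Part (b) needs two lemmas. The first writes $V_{g}(\mu)$ as the squared distance to an ellipsoid.

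\begin{lem}
\label{lem:dual}Let $\mu=\sum_{j=1}^{M}m_{j}\delta_{s_{j}}$ with $m_{j},s_{j}>0$. Put $\bm{S}=\diag(s_{j})$, $\bm{v}=(\sqrt{m_{j}})_{j}$, $\bm{\alpha}=g(\bm{S})\bm{v}$ and $\bm{\rho}=r(\bm{S})\bm{v}$. Then
\[
V_{g}(\mu)=\min\left\{\|\bm{\rho}+\bm{u}\|^{2}:\ \bm{u}^{T}\bm{S}^{-1}\bm{u}\leq\bm{\alpha}^{T}\bm{u}\right\}.
\]
\end{lem}

\begin{proof}
With multiplier $2\lambda\geq0$, the Lagrangian is
\[
\sum_{j}\left[\rho_{j}^{2}+2u_{j}(\rho_{j}-\lambda\alpha_{j})+u_{j}^{2}(1+2\lambda/s_{j})\right].
\]
Its minimum over $\bm{u}$ is $\sum_{j}m_{j}\varphi_{\lambda}(s_{j})$, which is continuous at $\lambda=0$. If $\bm{\alpha}\neq\bm{0}$, then $\bm{u}=\bm{S}\bm{\alpha}/2$ is strictly feasible, and Slater's condition gives strong duality. If $\bm{\alpha}=\bm{0}$, only $\bm{u}=\bm{0}$ is feasible and the minimum is $\|\bm{v}\|^{2}$. In that case $\varphi_{\lambda}(s_{j})=2\lambda/(s_{j}+2\lambda)$ increases to $1$, so $V_{g}(\mu)=\|\bm{v}\|^{2}$ as well.
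\end{proof}

The second lemma supplies the models. Let $\bm{f}_{1},\dots,\bm{f}_{M}$ be an orthonormal basis of $\Real^{M}$. Let $\bm{C}=c\bm{f}_{1}\bm{f}_{1}^{T}$ with $c\geq0$, and let $\bm{A}\succeq\bm{0}$ be such that $\bm{S}=\bm{A}+\bm{C}$ is positive definite. Let $\bm{v}\neq\bm{0}$ lie in the range of $\bm{A}$. Draw independently $J$ uniform on $\{1,\dots,M\}$, $z\sim\mathcal{N}(0,1)$ and $\bm{\xi}\sim\mathcal{N}(\bm{0},\bm{I}_{p}/p)$, and set
\begin{equation}
\bm{x}=\left(\sqrt{M}\,z\,\bm{A}^{1/2}\bm{f}_{J},\ \ \bm{1}\{J=1\}\sqrt{nc}\,\bm{\xi}\right)\in\Real^{M+p},\qquad y=\sqrt{M}\,z\,\bm{f}_{J}^{T}\bm{v}.\label{eq:model}
\end{equation}
Given $J$, the input is a centered Gaussian. We have $y=\bm{x}^{T}\bm{\beta}$ for $\bm{\beta}=(\bm{\beta}_{1},\bm{0})$, where $\bm{\beta}_{1}$ is a fixed solution of $\bm{A}^{1/2}\bm{\beta}_{1}=\bm{v}$. Moreover $N=\|\bm{v}\|^{2}$ and $\bm{\Sigma}=\diag(\bm{A},\frac{nc}{Mp}\bm{I}_{p})$.

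\begin{lem}
\label{lem:model}In the model \eqref{eq:model}, let $n\to\infty$ with $p/n\to\infty$.

(i) If $f$ is bounded, Borel, and continuous at the eigenvalues of $\bm{S}$, then $\int f\,d\hat{\mu}\to\bm{v}^{T}f(\bm{S})\bm{v}$ in $L^{1}$.

(ii) If the filter $g$ is continuous at the eigenvalues of $\bm{S}$, then in $L^{1}$
\[
\hat{T}\to\|r(\bm{S})\bm{v}\|^{2},\qquad L(\bh)\to\|\bm{v}-\bm{A}g(\bm{S})\bm{v}\|^{2}=\|r(\bm{S})\bm{v}+\bm{C}g(\bm{S})\bm{v}\|^{2}.
\]

(iii) Suppose that one eigenvalue of $\bm{S}$ exceeds $\theta$, while the others and $c$ are less than $\theta$. Then regression on the first sample principal component has the same limits as truncation at $\theta$.
\end{lem}

\begin{proof}
Let $\bm{U}$ have rows $\sqrt{M/n}\,z_{i}\bm{f}_{J_{i}}^{T}$, let $\bm{W}$ have rows $\bm{\xi}_{i}^{T}$, and let $\bm{D}=\diag(\bm{1}\{J_{i}=1\})$. Then
\[
\bm{X}/\sqrt{n}=(\bm{U}\bm{A}^{1/2},\ \sqrt{c}\,\bm{D}\bm{W}),\qquad \bm{y}/\sqrt{n}=\bm{U}\bm{v},\qquad c\bm{D}\bm{U}=\bm{U}\bm{C}.
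\]
Limits below are in probability, and matrix norms are operator norms. The law of large numbers gives $\bm{U}^{T}\bm{U}\to\bm{I}_{M}$. For $n\leq p$, the singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt{n}+\tau$ of $\sqrt{p}$ with probability at least $1-2e^{-\tau^{2}/2}$ \citep[Corollary 5.35]{vershynin2012}. Taking $\tau=\sqrt{n}$ gives $\|\bm{W}\bm{W}^{T}-\bm{I}_{n}\|\to0$. So $\bm{K}_{0}=\bm{U}\bm{A}\bm{U}^{T}+c\bm{D}$ satisfies
\begin{equation}
\|\bm{K}-\bm{K}_{0}\|\to0,\qquad \bm{K}_{0}\bm{U}=\bm{U}(\bm{A}\bm{U}^{T}\bm{U}+\bm{C}).\label{eq:K0}
\end{equation}
Consequently $\|\bm{K}\bm{U}-\bm{U}\bm{S}\|\to0$.

Let $\bm{S}\bm{w}=s_{0}\bm{w}$ with $\|\bm{w}\|=1$, and let $f$ be as in (i). For each $\epsilon>0$ there is a constant $H$ with $(f(s)-f(s_{0}))^{2}\leq\epsilon+H(s-s_{0})^{2}$ for all $s\geq0$. The spectral theorem gives
\[
\|(f(\bm{K})-f(s_{0})\bm{I})\bm{U}\bm{w}\|^{2}\leq\epsilon\|\bm{U}\bm{w}\|^{2}+H\|(\bm{K}\bm{U}-\bm{U}\bm{S})\bm{w}\|^{2}\to\epsilon.
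\]
Applying this to an eigenbasis of $\bm{S}$ shows that $\|f(\bm{K})\bm{U}-\bm{U}f(\bm{S})\|\to0$. Hence $\bm{U}^{T}f(\bm{K})\bm{U}\to f(\bm{S})$. This gives the limit in (i), and $f=r^{2}$ gives the limit of $\hat{T}$.

Split $\bh=(\bh_{1},\bh_{2})$ into blocks of sizes $M$ and $p$. By \eqref{eq:filter},
\[
\bh_{1}=\bm{A}^{1/2}\bm{U}^{T}g(\bm{K})\bm{U}\bm{v}\to\bm{A}^{1/2}g(\bm{S})\bm{v}.
\]
By \eqref{eq:spectral}, $\|\bh\|^{2}\leq\hat{N}\sup_{s}sg(s)^{2}$. Therefore
\[
L(\bh)=\|\bm{v}-\bm{A}^{1/2}\bh_{1}\|^{2}+\frac{nc}{Mp}\|\bh_{2}\|^{2}\to\|\bm{v}-\bm{A}g(\bm{S})\bm{v}\|^{2}.
\]
Each quantity in (i) and (ii) is bounded by a constant times $1+\hat{N}$, and $\E\hat{N}^{2}\leq\E y^{4}$ is bounded in $n$. So the limits also hold in $L^{1}$.

For (iii), note from \eqref{eq:K0} that the range of $\bm{U}$ is invariant under the symmetric matrix $\bm{K}_{0}$. When $\bm{U}$ has rank $M$, the eigenvalues of $\bm{K}_{0}$ on this range are those of $\bm{A}\bm{U}^{T}\bm{U}+\bm{C}$, which tends to $\bm{S}$. On the orthogonal complement $\bm{K}_{0}$ agrees with $c\bm{D}$, so its eigenvalues there are at most $c$. With probability tending to one, exactly one eigenvalue of $\bm{K}$ is thus at least $\theta$, and the two estimators coincide. The rank-one estimator is an orthogonal projection of $\bm{\beta}$, because $\eh=\Sh\bm{\beta}$. It satisfies $L(\bh)\leq\|\bm{\Sigma}\|\|\bm{\beta}\|^{2}$ and $\hat{T}\leq\hat{N}$, so its limits hold in $L^{1}$ too.
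\end{proof}

We now prove part (b). Use the notation of Lemma \ref{lem:dual} and let $\bm{u}$ be the minimizer. Put $\bm{C}_{0}=\bm{u}\bm{u}^{T}/(\bm{\alpha}^{T}\bm{u})$, or $\bm{C}_{0}=\bm{0}$ if $\bm{u}=\bm{0}$. The constraint on $\bm{u}$ gives
\[
\bm{0}\preceq\bm{C}_{0}\preceq\bm{S},\qquad \bm{C}_{0}\bm{\alpha}=\bm{u}.
\]
For $\delta\in(0,1)$ take $\bm{C}=(1-\delta)\bm{C}_{0}$ and $\bm{A}=\bm{S}-\bm{C}\succeq\delta\bm{S}$. Then $\bm{C}$ has rank at most one and $\bm{A}$ is invertible. Lemma \ref{lem:model} with $p=d_{n}-M$ gives
\[
\mu_{n}\to\mu,\qquad T\to\int r^{2}\,d\mu,\qquad R\to\|\bm{\rho}+(1-\delta)\bm{u}\|^{2}.
\]
The last limit is at most $V_{g}(\mu)+\epsilon$ for small $\delta$.\qed

\section{\label{app:lowrank}Proof of Theorem \ref{thm:lowrank}}

Here and in the remaining appendices we take $\theta=1$. Assumptions A1 give $0\leq r\leq1$ and, for every $\nu>0$,
\begin{equation}
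\frac{r}{s+\nu}\geq\frac{r^{2}}{1+\nu},\qquad sg^{2}\leq1-r\leq\min(s,1),\qquad sg^{2}\leq g\leq\min(1,1/s).\label{eq:basic}
\end{equation}
The first inequality follows from $r(s+\nu)\leq1+\nu$, where the left side is a product.

\textbf{Part (a).} We claim that for all $s\geq0$ and $\lambda>0$,
\begin{equation}
\frac{2r-\lambda sg^{2}}{s+2\lambda}\geq\frac{2r^{2}-\lambda(1-r^{2})}{1+2\lambda}.\label{eq:pointwise}
\end{equation}
For $s\geq1$, compare the two terms separately, using \eqref{eq:basic} and $1-r\leq1-r^{2}$.

For $s<1$, put $b=2r-\lambda(1-r)$. The left side of \eqref{eq:pointwise} is at least $b/(s+2\lambda)$. If $b\geq0$, this is at least $b/(1+2\lambda)$, and $b\geq2r^{2}-\lambda(1-r^{2})$. If $b<0$, then $\lambda>2r$. Since $s\geq1-r$,
\[
(1+r)(s+2\lambda)\geq1+2\lambda+r(2\lambda-r)\geq1+2\lambda.
\]
As $b$ is negative, it follows that
\[
\frac{b}{s+2\lambda}\geq\frac{(1+r)b}{1+2\lambda}=\frac{2r+2r^{2}-\lambda(1-r^{2})}{1+2\lambda}.
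\]
This proves \eqref{eq:pointwise}.

Multiply \eqref{eq:pointwise} by $\lambda$ and integrate against $\mu_{n}/N$. With $t=T/N$ and $w=1+2\lambda$, Theorem \ref{thm:main}(a) gives
\[
\frac{R}{N}\geq\frac{\lambda(2t-\lambda(1-t))}{1+2\lambda}=\frac{1+t}{2}-\frac14\left((1-t)w+\frac{1+3t}{w}\right).
\]
Take $w=\sqrt{(1+3t)/(1-t)}$, or the corresponding limit if $t\in\{0,1\}$. The right side becomes $\Phi_{0}(t)$.

By the Cauchy--Schwarz inequality, $(\sqrt{1+3t}+\sqrt{1-t})^{2}\leq\frac43\,(1+3t+3(1-t))=\frac{16}{3}$. Hence
\[
\Phi_{0}(t)=\frac{4t^{2}}{(\sqrt{1+3t}+\sqrt{1-t})^{2}}\geq\frac34t^{2}\geq t-\frac13,
\]
which gives \eqref{eq:third}.

\textbf{Part (b).} For $\delta\in(0,1/2)$, use the model \eqref{eq:model} with
\[
\bm{S}=\diag(1+\delta,1-\delta),\qquad \bm{v}=(\sqrt{1-t},\sqrt{t})^{T},\qquad \bm{C}=(1-2\delta)\bm{f}_{1}\bm{f}_{1}^{T}.
\]
Then $\bm{A}=\bm{S}-\bm{C}\succeq\delta\bm{I}$, and parts (ii) and (iii) of Lemma \ref{lem:model} apply with $\theta=1$. Put $\bm{v}_{+}=(\sqrt{1-t},0)^{T}$. For both estimators,
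\[
T\to t,\qquad R\to\|\bm{v}-\bm{A}\bm{v}_{+}/(1+\delta)\|^{2}.
\]
As $\delta\to0$, the second limit tends to $\|\bm{v}-\bm{f}_{2}\bm{f}_{2}^{T}\bm{v}_{+}\|^{2}$. As the basis rotates, $\bm{f}_{2}\bm{f}_{2}^{T}\bm{v}_{+}$ traces the circle with center $\bm{v}_{+}/2$ and radius $\|\bm{v}_{+}\|/2$. The distance from $\bm{v}$ to this circle is
\[
\|\bm{v}-\bm{v}_{+}/2\|-\|\bm{v}_{+}\|/2=\tfrac12\left(\sqrt{1+3t}-\sqrt{1-t}\right).
\]
Choose the basis that attains this distance, and then take $\delta$ small.\qed

\section{\label{app:ratio}Proof of Theorem \ref{thm:ratio}}

For the lower bound we may assume $\gamma>0$. By \eqref{eq:basic}, $sg^{2}\leq2/(1+s)\leq2r/\gamma$. With $\lambda=\gamma/2\leq1/2$ we get
\[
\varphi_{\lambda}\geq\frac{\lambda r}{s+2\lambda}\geq\frac{\lambda r^{2}}{1+2\lambda}\geq\frac{\gamma}{4}r^{2}.
\]
Theorem \ref{thm:main}(a) gives $R\geq\gamma T/4$.

For the upper bound we use spectra with two atoms. Let $s,s_{1}>0$ be distinct, let $m,h>0$, and put $r_{1}=r(s_{1})$. Then
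\begin{equation}
\frac{mr_{1}}{s_{1}}\leq\frac{h(1-r(s)-h)}{s}\quad\Longrightarrow\quad V_{g}(\delta_{s}+m\delta_{s_{1}})\leq(r(s)+h)^{2}.\label{eq:twoatoms}
\end{equation}
To see this, take $\bm{u}=(h,-\sqrt{m}\,r_{1})^{T}$ in Lemma \ref{lem:dual}. Then $\bm{\rho}+\bm{u}=(r(s)+h,0)^{T}$, and $r_{1}+s_{1}g(s_{1})=1$ gives
\[
\bm{u}^{T}\bm{S}^{-1}\bm{u}-\bm{\alpha}^{T}\bm{u}=\frac{mr_{1}}{s_{1}}-\frac{h(1-r(s)-h)}{s}.
\]

Take $s_{1}=1/2$, so that $r_{1}\geq1/2$ by \eqref{eq:basic}. The choice $\bm{u}=\bm{0}$ shows that $V_{g}(\delta_{s_{1}})\leq r_{1}^{2}$. So $\inf R/T\leq1$ by Theorem \ref{thm:main}(b), which settles the case $\gamma\geq1/4$.

Otherwise, take $\gamma'\in(\gamma,1/4)$ and $s$ such that $r(s)\leq h$, where $h=\gamma'/(1+s)$. Then $s\geq1-r(s)\geq3/4$ and $1-r(s)-h\geq1/2$. So \eqref{eq:twoatoms} applies with $m=h/(4sr_{1})$. For $\mu=\delta_{s}+m\delta_{s_{1}}$ we obtain
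\[
V_{g}(\mu)\leq4h^{2},\qquad \int r^{2}\,d\mu\geq mr_{1}^{2}\geq\frac{h}{8s}.
\]
Theorem \ref{thm:main}(b) gives $\inf R/T\leq32hs\leq32\gamma'$. Let $\gamma'\downarrow\gamma$.\qed

\section{\label{app:rates}Proof of Theorem \ref{thm:rates}}

In both cases $sr(s)\to0$ as $s\to\infty$. Hence $\omega=s_{1}r_{1}$ for some $s_{1}>0$, where $r_{1}=r(s_{1})$. For gradient flow $\omega=1/e$. Fix $\epsilon\in(0,1/2)$.

\textbf{Upper bound.} Let $s=s(t)$ satisfy $s\to\infty$ and $st\to0$. Put
\[
m=(1+\epsilon)t/r_{1}^{2},\qquad h=(1+2\epsilon)st/\omega.
\]
The condition in \eqref{eq:twoatoms} reads $1+\epsilon\leq(1+2\epsilon)(1-r(s)-h)$, which holds for small $t$. For $\mu=\delta_{s}+m\delta_{s_{1}}$ and small $t$, we also have
\[
\frac{\int r^{2}\,d\mu}{\int d\mu}\geq\frac{(1+\epsilon)t}{1+m}>t.
\]
Since $\int d\mu\geq1$, Theorem \ref{thm:main}(b) gives
\[
\Phi_{g}(t)\leq\bigl(r(s)+(1+2\epsilon)st/\omega\bigr)^{2}.
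\]
In case (a), take $s=(q\kappa\omega/t)^{1/(q+1)}$, so that $r(s)+st/\omega\sim(q+1)\kappa s^{-q}$. In case (b), take $s=\log(1/t)$, so that $r(s)+st/\omega\sim et\log(1/t)$. Since $\epsilon$ is arbitrary, both upper bounds follow.

\textbf{Lower bound.} Choose $s_{0}\geq1$ such that $(s+1)r(s)\leq\epsilon\omega$ for $s>s_{0}$. In case (a), also require $r(s)\geq(1-\epsilon)\kappa s^{-q}$ for $s>s_{0}$. For $0<\lambda\leq1/2$ put $a=2(1-\epsilon)\lambda/\omega$. Then
\[
\varphi_{\lambda}-ar^{2}=\frac{\lambda}{s+2\lambda}\left[2r\left(1-\frac{(1-\epsilon)(s+2\lambda)r}{\omega}\right)-\lambda sg^{2}\right].
\]
On $[0,s_{0}]$ we use $(s+2\lambda)r\leq\omega+2\lambda$ and $sg^{2}\leq1$. For small $\lambda$ the square bracket is at least $\epsilon r-\lambda$. This is nonnegative for small $\lambda$, because $r$ is continuous and positive. For $s>s_{0}$, the square bracket is at least $2(1-\epsilon)r-\lambda/s$. Thus $\varphi_{\lambda}\geq ar^{2}-B(\lambda)$ everywhere, where
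\[
B(\lambda)=\sup_{s>s_{0}}\frac{\lambda}{s}\left(\frac{\lambda}{s}-2(1-\epsilon)r(s)\right)_{+}.
\]
By Theorem \ref{thm:main}(a), for all sufficiently small $\lambda$,
\begin{equation}
\Phi_{g}(t)\geq2(1-\epsilon)\lambda t/\omega-B(\lambda).\label{eq:line}
\end{equation}

In case (a), put $\kappa'=(1-\epsilon)^{2}\kappa$. Define $s_{*}$ and $\lambda$ by
\[
(1-\epsilon)t/\omega=q\kappa's_{*}^{-q-1},\qquad \lambda=(q+1)\kappa's_{*}^{1-q}.
\]
Since $q>1$, we have $\lambda\to0$ as $t\to0$. Differentiation shows that $\lambda^{2}s^{-2}-2\lambda\kappa's^{-q-1}$ is maximized over $s>0$ at $s_{*}$. Hence $B(\lambda)\leq(q^{2}-1)\kappa'^{2}s_{*}^{-2q}$. The first term in \eqref{eq:line} equals $2q(q+1)\kappa'^{2}s_{*}^{-2q}$, so
\[
\Phi_{g}(t)\geq(q+1)^{2}\kappa'^{2}\left(\frac{(1-\epsilon)t}{q\kappa'\omega}\right)^{2q/(q+1)}.
\]

In case (b), the positive part in $B(\lambda)$ vanishes unless $e^{-s}<\lambda/s\leq\lambda$. Hence $B(\lambda)\leq\lambda^{2}/\log^{2}(1/\lambda)$. Taking $\lambda=et\log^{2}(1/t)$ in \eqref{eq:line} gives
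\[
\Phi_{g}(t)\geq(1-2\epsilon-o(1))\,e^{2}t^{2}\log^{2}(1/t).
\]
Since $\epsilon$ is arbitrary, both lower bounds follow.\qed

\section{\label{app:tuning}Proof of Theorem \ref{thm:tuning}}

We first show that on every sample
\begin{equation}
\hat{T}^{2}\leq6\,\hat{N}\,\hat{L}(\bm{b})\qquad\text{whenever }\|\bm{b}\|\leq\|\bh\|.\label{eq:ball}
\end{equation}
This statement is deterministic and unchanged by rescaling the inputs. So we may take $\theta=1$, and we may assume $\hat{T}>0$. The minimum over all $\bm{b}$ of the ridge objective $\hat{L}(\bm{b})+\lambda\|\bm{b}\|^{2}$ is $\int\lambda/(s+\lambda)\,d\hat{\mu}$. For $\|\bm{b}\|\leq\|\bh\|$, equation \eqref{eq:spectral} therefore gives
\[
\hat{L}(\bm{b})\geq\int\left(\frac{\lambda}{s+\lambda}-\lambda sg^{2}\right)d\hat{\mu}=\lambda\int\frac{r(2-r)-\lambda sg^{2}}{s+\lambda}\,d\hat{\mu}\geq\frac{\lambda(\hat{T}-\lambda\hat{N})}{1+\lambda}.
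\]
The last step uses $2-r\geq1$, \eqref{eq:basic} and $\min(s,1)/(s+\lambda)\leq1/(1+\lambda)$. Taking $\lambda=\hat{T}/(2\hat{N})\leq1/2$ proves \eqref{eq:ball}.

Next choose a quantile $\varrho$ of $\|\bh\|$ such that
\[
\Prob(\|\bh\|<\varrho)\leq\delta/2\leq\Prob(\|\bh\|\leq\varrho).
\]
Let $\bm{b}=\E[\bh\mid\|\bh\|\leq\varrho]$. This vector is not random and has norm at most $\varrho$. Convexity gives $L(\bm{b})\leq2R/\delta$. By Markov's inequality, $\hat{L}(\bm{b})\leq4R/\delta^{2}$ with probability at least $1-\delta/2$. Also $\|\bh\|\geq\varrho\geq\|\bm{b}\|$ with probability at least $1-\delta/2$. When both events occur, \eqref{eq:ball} gives $\hat{T}^{2}\leq24R\hat{N}/\delta^{2}$.\qed

\end{document}
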